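\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cz}{\mathcal{C}_0}
\newcommand{\A}{\mathbf{A}_\ast(b)}

\title{A short proof of a corrected turnpike inequality for mean-field optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the turnpike inequality with interior decay of Gugat, Herty and Segala. Under their strict dissipativity and cheap control assumptions, one differential inequality shows that the integrated squared distance to the steady state over $[a+s,b]$ is at most $\Cz^2m/(\Cz+ms)$. Here $[a,b]$ is the time interval, $\Cz$ is their constant, and $m$ is the first moment of the initial measure about the steady state. For $m\ge1$ this implies their bound $\Cz^2m/s$. For small $m$ we show by counterexamples that their bound, as stated in the arXiv version, can fail. The proof needs no passage to the limit in the number of particles, and it gives exponential decay when the costs are bounded by quadratic functions.
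\end{abstract}

\noindent{\bf Keywords.} Turnpike property, mean-field optimal control, differential inequality

\noindent{\bf AMS Classification.} 93C20, 35Q89, 49N10

\section{Introduction}

Large groups of interacting agents, such as swarms or crowds, are often described by a transport equation for their distribution. Optimal control problems for these equations, and their approximation by particle problems, are studied in \cite{FS}. On a long time horizon one expects the optimal solution to stay near a steady state for most of the time. This is the turnpike property, which is surveyed in \cite{TZ}. The variant with interior decay is discussed in \cite{G}.

For mean-field problems this variant was investigated by Gugat, Herty and Segala \cite{GHS}. Herty and Zhou \cite{HZ} then obtained pointwise exponential estimates for costs with quadratic upper bounds, and they treat second-order and hydrodynamic models in \cite{HZ2}. Further exponential turnpike theorems for mean-field problems are given in \cite{BCST}. Our aim is a short proof of the main result of \cite{GHS}, in a corrected form.

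The problem is to minimize
\begin{equation}\label{eq:cost}
\int_a^b f(\mu(t),u(t))\,dt,\qquad
f(\mu,u)=\int_{\R^d}\bigl(L(x)+\Psi(u(x))\bigr)\,d\mu(x),
\end{equation}
subject to
\begin{equation}\label{eq:pde}
\partial_t\mu+\operatorname{div}\bigl((P\ast\mu+u)\,\mu\bigr)=0,\qquad \mu(a)=\mu^0,
\end{equation}
where $(P\ast\mu)(x)=\int P(y-x)\,d\mu(y)$. The static control is $u^{(\sigma)}=0$, and we translate the coordinates so that the static state is $\psi^{(\sigma)}=0$. For an optimal pair $(\hat\mu,\hat u)$ and $\lambda\in(0,1)$, put
\[
\A=\int_{a+\lambda(b-a)}^b\int_{\R^d}\bigl(|x|^2+|\hat u(t,x)|^2\bigr)\,d\hat\mu(t,x)\,dt,
\qquad m=\int_{\R^d}|x|\,d\mu^0(x).
\]
Assume strict dissipativity and the linear cost bounds that give a cheap control condition with constant $\Cz$ (Sections \ref{sec:diss} and \ref{sec:cheap}). Theorem 6.4 of \cite{GHS}\footnote{All statements about \cite{GHS} and \cite{HZ}, including the numbering, refer to the arXiv versions. We have not compared them with the journal versions.} then asserts that
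\begin{equation}\label{eq:GHS}
\A\le\frac{\Cz^2\,m}{\lambda(b-a)}.
\end{equation}
Under the same assumptions and with the same constant, we prove
\begin{equation}\label{eq:main}
\A\le\frac{\Cz^2\,m}{\Cz+m\,\lambda(b-a)}\le\frac{\Cz^2}{\lambda(b-a)}.
\end{equation}
This gives the asserted decay rate for every $m$, and it is stronger than \eqref{eq:GHS} when $m\ge1$. We do not prove \eqref{eq:GHS} for all $m<1$, because it is false in that generality (Examples \ref{ex:one} and \ref{ex:two}). For quadratically bounded costs and optimal states of bounded support, we do obtain \eqref{eq:GHS} for every $m$, with the constants specified in Theorem \ref{thm:quad}.

The argument in \cite{GHS} starts from the particle system, passes to the mean-field limit, and selects an intermediate time at which the \emph{second} moment of the state is small. That estimate, numbered (25) there, is then used as a bound for the \emph{first} moment. Repairing this step by the Cauchy--Schwarz inequality gives only the rate $(b-a)^{-1/2}$. In \cite{HZ} the quadratic cost bounds make the two moments match. The proof there combines a growth estimate for the state, an induction over selected times, the mean-field limit, and a time-rescaled comparison control.

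For the integral $\A$ none of these steps is needed. We regard it as a function $R(t)$ of its lower limit, show that $R^2\le-\Cz^2R'$, and integrate. The stabilizing feedback is that of \cite{GHS}, and the quadratic case of Lemma \ref{lem:cheap} corresponds to \cite[Lemma 3.2]{HZ}. Differentiating a tail integral is a classical device, which underlies the integral inequalities of Haraux and Komornik, see \cite{K}. It is also close to the use of the optimal value as a Lyapunov function in model predictive control, see \cite{CGW}. Our proofs use no result from these works.

Section \ref{sec:problem} fixes the setting. Section \ref{sec:diss} states the dissipativity assumption, and Section \ref{sec:cheap} proves the cheap control estimate. Section \ref{sec:turnpike} contains the proof of \eqref{eq:main}, the quadratic case and the counterexamples.

\section{The microscopic and the mean-field problem}\label{sec:problem}

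Let $L,\Psi:\R^d\to[0,\infty)$ be continuous with $\Psi(0)=0$. Let $P:\R^d\to\R^d$ be locally Lipschitz with
\begin{equation}\tag{P}\label{ass:P}
|P(x)|\le C_P|x|\qquad\text{for all }x\in\R^d.
\end{equation}
We write $M_p(\mu)=\int|x|^p\,d\mu(x)$. For probability measures the Cauchy--Schwarz inequality gives $M_1^2\le M_2$.

In the microscopic problem, $N$ particles with given initial positions move according to
\[
\psi_k'=\frac1N\sum_{i=1}^NP(\psi_i-\psi_k)+u_k,\qquad k=1,\dots,N.
\]
We identify the state with $\mu=\frac1N\sum_k\delta_{\psi_k}$. The running cost is $f=\frac1N\sum_k\bigl(L(\psi_k)+\Psi(u_k)\bigr)$.

In the mean-field problem, an admissible pair consists of a control $u$ from a prescribed class and a weakly continuous curve $\mu$ of probability measures with finite first moment that solves \eqref{eq:pde} in the sense of distributions.

We treat the two problems together. In either one we fix an optimal pair $(\hat\mu,\hat u)$ with finite cost and write $\hat f(t)=f(\hat\mu(t),\hat u(t))$. For the existence of optimal pairs we refer to \cite{FS}.

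\section{The dissipativity inequality}\label{sec:diss}

As in \cite{GHS}, the squared distance to the static pair is measured by
\[
D(t)=\frac1N\Bigl(\bigl(\textstyle\sum_k|\hat\psi_k(t)|^2\bigr)^{1/2}+\bigl(\sum_k|\hat u_k(t)|^2\bigr)^{1/2}\Bigr)^2
\]
in the microscopic problem, and by
\[
D(t)=\int_{\R^d}\bigl(|x|^2+|\hat u(t,x)|^2\bigr)\,d\hat\mu(t,x)
\]
in the mean-field problem. In both cases
\begin{equation}\label{eq:moments}
M_1(\hat\mu(t))^2\le M_2(\hat\mu(t))\le D(t).
\end{equation}

Strict dissipativity requires that, from any initial time, the cost of an admissible pair dominates the time integral of its squared distance. We need this only for the final segments of the optimal pair, to which it is also applied in \cite{GHS}:
\begin{equation}\tag{D}\label{ass:D}
R(t):=\int_t^bD(\tau)\,d\tau\le\int_t^b\hat f(\tau)\,d\tau\qquad\text{for all }t\in[a,b].
\end{equation}
In particular $D$ is integrable. Hence $R$ is nonincreasing and absolutely continuous, with $R'=-D$ almost everywhere. We use the notation $\A=R(a+\lambda(b-a))$ for both problems.

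\section{The cheap control estimate}\label{sec:cheap}

Fix $\beta>0$ and set $\kappa=\beta+2C_P$. For $a\le t\le\tau\le b$, let $\mu^t(\tau)$ be the image of $\hat\mu(t)$ under the map $x\mapsto e^{-\beta(\tau-t)}x$, and let
\[
u^t(\tau,x)=-\beta x-(P\ast\mu^t(\tau))(x).
\]
The total velocity $P\ast\mu^t+u^t$ equals $-\beta x$, and this map is its flow. Hence the \emph{feedback pair} $(\mu^t,u^t)$ solves the state equation on $[t,b]$ with initial state $\hat\mu(t)$. In the microscopic problem it is given by $\psi_k(\tau)=e^{-\beta(\tau-t)}\hat\psi_k(t)$ and $u_k(\tau)=u^t(\tau,\psi_k(\tau))$.

As in \cite{GHS}, we assume throughout that switching from $\hat u$ to $u^t$ at any time $t$ gives an admissible control. This is automatic when the controls are unconstrained. The cost bounds used in \cite[Section 5]{GHS} are
\begin{equation}\tag{C1}\label{ass:C1}
L(x)\le C_L|x|,\qquad\Psi(v)\le C_\Psi|v|,
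\end{equation}
and those used in \cite{HZ} are
\begin{equation}\tag{C2}\label{ass:C2}
L(x)\le c_L|x|^2,\qquad\Psi(v)\le c_\Psi|v|^2,
\end{equation}
with positive constants. Whichever of the two we assume is required only along the feedback pairs, that is, for $x\in\operatorname{supp}\mu^t(\tau)$ and $v=u^t(\tau,x)$. Define
\begin{equation}\label{eq:constants}
\Cz=\frac{C_L+\kappa\,C_\Psi}{\beta},\qquad K=\frac{c_L+\kappa^2c_\Psi}{2\beta}.
\end{equation}
The first of these is the constant (15) of \cite{GHS}.

\begin{lemma}\label{lem:cheap}
Assume \eqref{ass:P}, and let $t\in[a,b]$. Then $\int_t^b\hat f(\tau)\,d\tau$ is at most $\Cz M_1(\hat\mu(t))$ under \eqref{ass:C1}, and at most $KM_2(\hat\mu(t))$ under \eqref{ass:C2}.
\end{lemma}

\begin{proof}
By \eqref{ass:P},
\begin{equation}\label{eq:ubound}
|u^t(\tau,x)|\le(\beta+C_P)|x|+C_PM_1(\mu^t(\tau)).
\end{equation}
For $p\in\{1,2\}$, the triangle inequality in $L^p(\mu^t(\tau))$ and $M_1\le M_p^{1/p}$ give
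\[
\int_{\R^d}|u^t(\tau,x)|^p\,d\mu^t(\tau,x)\le\kappa^pM_p(\mu^t(\tau))=\kappa^pe^{-p\beta(\tau-t)}M_p(\hat\mu(t)).
\]
Thus the running cost of the feedback pair is at most $\beta e^{-\beta(\tau-t)}\Cz M_1(\hat\mu(t))$ under \eqref{ass:C1}, and at most $2\beta e^{-2\beta(\tau-t)}KM_2(\hat\mu(t))$ under \eqref{ass:C2}. Switching to this pair at time $t$ cannot lower the optimal cost, so integration over $\tau\in[t,b]$ proves the claim.
\end{proof}

\begin{remark}\label{rem:local}
Suppose that the optimal state is supported in $\{|x|\le\rho\}$ at all times. By \eqref{eq:ubound}, it is then enough that the cost bounds hold for $|x|\le\rho$ and $|v|\le\kappa\rho$. The linear bound on $L$ is local in \cite{GHS} too, and it has to be: dissipativity for a Dirac mass at rest gives $L(x)\ge|x|^2$. As there, reading the estimates as decay rates in $b$ presupposes that the same constants serve for all horizons.
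\end{remark}

\section{The turnpike property with interior decay}\label{sec:turnpike}

\subsection{The turnpike inequality}

\begin{theorem}\label{thm:main}
Assume \eqref{ass:P}, \eqref{ass:D}, \eqref{ass:C1} and the admissibility of the feedback. Let $\lambda\in(0,1)$ and $m=M_1(\mu^0)$. Then, for the microscopic and for the mean-field problem,
\[
\A\le\frac{\Cz^2\,m}{\Cz+m\,\lambda(b-a)}.
\]
In particular, \eqref{eq:GHS} holds if $m\ge1$, and more generally if $(1-m)\lambda(b-a)\le\Cz$.
\end{theorem}

\begin{proof}
By \eqref{ass:D}, Lemma \ref{lem:cheap} and \eqref{eq:moments},
\begin{equation}\label{eq:key}
R(t)\le\Cz M_1(\hat\mu(t))\le\Cz\sqrt{D(t)}.
\end{equation}
Let $s=\lambda(b-a)$. We may assume that $R(a+s)>0$. Then $1/R$ is absolutely continuous on $[a,a+s]$, and $(1/R)'=D/R^2\ge\Cz^{-2}$ almost everywhere. Since $0<R(a)\le\Cz m$ by \eqref{eq:key}, we obtain
\[
\frac1{\A}=\frac1{R(a+s)}\ge\frac1{\Cz m}+\frac{s}{\Cz^2}=\frac{\Cz+ms}{\Cz^2\,m}.\qedhere
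\]
\end{proof}

\begin{remark}
For $0<m<1$ the theorem gives \eqref{eq:GHS} with $\Cz/\sqrt m$ in place of $\Cz$. This larger constant is the value of the formula for $\Cz$ in \eqref{eq:constants} at a smaller $\beta$. So \eqref{eq:GHS} holds for every $m$ if the parameter in that formula may be chosen depending on $m$. Example \ref{ex:one} shows that the dependence cannot be removed.
\end{remark}

\subsection{Refinement for quadratic costs}

Under \eqref{ass:C2} the differential inequality becomes linear. This covers the model problem of \cite{GHS}, with $L(x)=|x|^2$ and $\Psi(v)=\gamma|v|^2$, whose mean-field version satisfies \eqref{ass:D} for $\gamma\ge1$.

\begin{theorem}\label{thm:quad}
Assume \eqref{ass:P}, \eqref{ass:D}, \eqref{ass:C2}, the admissibility of the feedback, and $M_2(\mu^0)<\infty$. Then, for both problems and all $\lambda\in(0,1)$,
\[
\A\le K\,e^{-\lambda(b-a)/K}M_2(\mu^0)\le\frac{K^2}{\lambda(b-a)}\,M_2(\mu^0).
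\]
Suppose in addition that the optimal state is supported in $\{|x|\le\rho\}$ at all times, where $\rho\ge1$. Then \eqref{ass:C1} holds with $C_L=\rho c_L$ and $C_\Psi=\kappa\rho c_\Psi$, and with these constants \eqref{eq:GHS} holds for every $m$.
\end{theorem}

\begin{proof}
By \eqref{ass:D}, Lemma \ref{lem:cheap} and \eqref{eq:moments}, we have $R(t)\le KM_2(\hat\mu(t))\le-KR'(t)$ almost everywhere, and $R(a)\le KM_2(\mu^0)$. Hence $e^{t/K}R(t)$ is nonincreasing, which gives the first inequality. The second follows from $e^{-z}\le1/z$ for $z>0$.

Under the support condition, $|x|\le\rho$ and $|v|\le\kappa\rho$ along the feedback pairs. This gives \eqref{ass:C1} with the stated constants, and $\Cz=2\rho K$. Therefore $K^2M_2(\mu^0)\le K^2\rho\,m\le\Cz^2m$.
\end{proof}

\subsection{Counterexamples for small initial moments}

The following examples play no part in the proofs above. They show that \eqref{eq:GHS} has to be corrected.

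In both examples $d=1$, $P=0$, $C_P=0$, $\lambda=\frac12$, $T=b-a$ and $\mu^0=\delta_r$ with $r>0$, so that $m=r$. The controls are Lipschitz in $x$, with $|u(t,0)|+\operatorname{Lip}u(t,\cdot)$ integrable in time. Every state is therefore a Dirac mass $\delta_{x(t)}$ with $x'=u(t,x)$ and $x(a)=r$. The examples also satisfy the remaining standing assumptions of \cite{GHS}: the function $\Psi$ is convex, and its Lipschitz constant on $[-z,z]$ is at most $C_\Psi z^{q-1}$ for all $z>0$, with $q=1$ and $q=2$ respectively.

\begin{example}\label{ex:one}
Let $L(x)=4x^2$ and $\Psi(v)=4|v|$. Admit the controls with $|u(t,0)|+\operatorname{Lip}u(t,\cdot)\le1$. This is a class of the type used in \cite{FS}, on which the existence theory in \cite{GHS} rests.

From $|u|\le1+|x|$ we get $u^2\le|u|+\frac12u^2+\frac12x^2$, that is, $u^2\le2|u|+x^2$. Hence
\[
(|x|+|u|)^2\le2x^2+2u^2\le L(x)+\Psi(u),
\]
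so every admissible pair is strictly dissipative. For $\beta=1$ the feedback $-x$ is admissible. The bounds \eqref{ass:C1} hold for $|x|\le1$ and all $v$ with $C_L=C_\Psi=4$, so $\Cz=8$.

Let $T\ge1$ and $r=1/(2T)$. For an admissible trajectory put $h=\int_a^b|x'|\,dt$. Since $x(t)-r\ge-h$, we have $x^2\ge r^2-2rh+(x-r)^2$. The cost is therefore at least
\[
4Tr^2-8rTh+4\int_a^b(x-r)^2\,dt+4h=4Tr^2+4\int_a^b(x-r)^2\,dt.
\]
Resting at $r$ costs $4Tr^2$, so it is the unique optimal trajectory. Consequently
\[
\A=\frac{Tr^2}2=\frac1{8T},\qquad\text{whereas}\qquad\frac{\Cz^2\,m}{\lambda T}=\frac{64}{T^2}.
\]
Thus \eqref{eq:GHS} fails for $T>512$, and no constant independent of $\mu^0$ and $T$ can replace $\Cz^2$ in it. Moreover, the order $1/(b-a)$ in \eqref{eq:main} is optimal among bounds that are uniform over initial measures supported in $[-1,1]$. For $N=1$ and large $T$, the same trajectory contradicts the microscopic estimates in \cite[Theorems 6.1--6.3]{GHS}.
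\end{example}

The failure of \eqref{eq:GHS} does not depend on a control constraint.

\begin{example}\label{ex:two}
Prescribe no bound on the controls. For $0<r\le\frac14$ let
\[
L(x)=2x^2+r^{-2}\max\{x(r-x),0\},\quad\Psi(v)=2v^2,\quad\beta=\frac1r,\quad T=\frac1{4r}.
\]
Then $L(x)+\Psi(v)\ge(|x|+|v|)^2$ everywhere. The bounds \eqref{ass:C1} hold for $|x|\le r$ and $|v|\le\kappa r=1$ with $C_L=2/r$ and $C_\Psi=4$, so $\Cz=6$.

Resting at $r$ costs $TL(r)=r/2$. We have $L\ge L(r)$ on $[r/2,\infty)$. This is clear for $x\ge r$, and on $[r/2,r]$ it follows from
\[
L(x)-L(r)=(r-x)\bigl(xr^{-2}-2(x+r)\bigr)\ge(r-x)(2-1).
\]
So every nonconstant trajectory that stays in $[r/2,\infty)$ costs more than $r/2$. Since $L+2|x'|^2\ge2\sqrt{2L}\,|x'|$, a trajectory that reaches $r/2$ costs at least
\[
\frac{2\sqrt2}{r}\int_{r/2}^r\sqrt{x(r-x)}\,dx=\frac{\sqrt2\,\pi}{8}\,r>\frac r2.
\]
Hence resting is the unique optimal trajectory, and $\A=r/8$. The right-hand side of \eqref{eq:GHS} equals $288r^2$, which is smaller for $r<1/2304$.
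\end{example}

\section{Conclusion}

Strict dissipativity and the cheap control estimate bound the tail integral of the squared distance to the steady state in terms of its own derivative. One integration then yields the turnpike property with interior decay, for particles and for measures alike. Under the linear cost bounds of \cite{GHS} the result is \eqref{eq:main}. It implies the inequality stated there when the initial first moment is at least one, while for small first moments that inequality can fail. Under quadratic cost bounds the same argument gives exponential decay.

\end{document}
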